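\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\US}{\mathsf{UniformSample}}
\newcommand{\Ins}{\mathsf{Insert}}
\newcommand{\Del}{\mathsf{Delete}}
\newcommand{\Ent}{\mathsf{Enter}}
\newcommand{\Ext}{\mathsf{Exit}}

\title{Exact random local access to $k$-\textsf{SAT} solutions\\ up to degree $2^{k/2}/\poly(k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
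For every sufficiently large fixed $k$, we give \emph{memory-less} random local access to the solutions of any $k$-\textsf{SAT} formula in which each variable occurs in at most $2^{k/2}/k^{25}$ clauses. The answers to all queries form a single, \emph{exactly} uniform satisfying assignment, and the expected time per query is bounded by a constant that depends only on $k$. The previous algorithm, due to Dong and Mani, needs degree at most $2^{k/400}$, samples approximately, and takes polylogarithmic expected time. The exponent $1/2$ is optimal unless $\mathsf{NP}=\mathsf{RP}$.

The algorithm makes two passes over the variables and draws values from exact conditional marginals. The first pass postpones a variable when its own clauses carry too much violation probability. Away from rare exceptional sites, this lowers the degree from exponential to polynomial in $k$. The second pass then breaks the formula into small components. Both passes can be replayed near a queried variable from public random bits.
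\end{abstract}

\section{Introduction}

Let $\Phi$ be a \emph{$(k,d)$-formula}: a CNF formula on $n$ variables whose clauses have $k$ distinct variables each, with every variable in at most $d$ clauses. Write $\mu$ for the uniform distribution on its satisfying assignments. We regard $k$ as a large constant and let $n$ grow.

The degree up to which one can sample from $\mu$ in polynomial time is now known fairly precisely. Moitra~\cite{Moi19} first reached exponentially large $d$, and later work~\cite{FGYZ21,JPV21,HWY22,WY24} raised the bound to about $2^{k/4.82}$. In 2026, Liu, Wang, Yin, Zhang and Zhou~\cite{LWYZZ26} found a \emph{2-tree expansion} that yields approximate counting and exact sampling for $d$ of order $2^{k/2}/k$. Achlioptas~\cite{Ach26} and Jain, Mizgerd and Pham~\cite{JMP26} used it to obtain approximate samplers under asymmetric conditions. In the other direction, Bez\'akov\'a, Galanis, Goldberg, Guo and \v{S}tefankovi\v{c}~\cite{BGGGS19} showed that approximate counting is $\mathsf{NP}$-hard for monotone $(k,d)$-formulas with $k$ even and $d\ge5\cdot2^{k/2}$.

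Much less is known if we want to read a few coordinates of a sample without producing the rest. The \emph{random local access} model of Biswas, Rubinfeld and Yodpinyanee~\cite{BRY20} is a sampling counterpart of local computation algorithms~\cite{RTVX11}. In the form studied by Dong and Mani~\cite{DM25}, it has three requirements:
\begin{enumerate}
\item[(a)] the answers are the coordinates of one assignment, whose law is close to $\mu$;
\item[(b)] a query takes time sublinear in $n$;
\item[(c)] separate queries share a tape of random bits and nothing else.
\end{enumerate}
Dong and Mani achieved this for large $k$ and $d\le2^{k/400}$, with error $n^{-c}$ in total variation and polylogarithmic expected time. They remark that refinements should give roughly $2^{k/50}$, but that their method stops well before $2^{k/4.82}$. To our knowledge their bound has not been improved. The samplers of~\cite{LWYZZ26,Ach26,JMP26} build a whole assignment by inserting clauses one after another. The recent local samplers of~\cite{LWY25,LWYZ26} concern pairwise spin systems, and that of~\cite{LWYZ26} obtains consistency by storing its earlier answers.

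We show that random local access is possible up to the same exponent as global sampling. The formal statement, which also covers general Boolean constraints, is Theorem~\ref{t:formal}.

\begin{theorem}[Main theorem: informal]\label{t:main}
Let $k$ be sufficiently large. There is a memory-less random local access algorithm for $(k,d)$-formulas with $d\le2^{k/2}/k^{25}$ whose answers have joint law exactly $\mu$. Its expected time per query is bounded in terms of $k$ alone.
\end{theorem}

Querying every variable gives a global sampler. For monotone formulas a sampler gives approximate counting, since adding a clause keeps at least half of the solutions. So by~\cite{BGGGS19}, the degree bound cannot be raised to $5\cdot2^{k/2}$ unless $\mathsf{NP}=\mathsf{RP}$, even with polynomial time per query.

Our algorithm never revises a value once it has been drawn. In this it follows the freezing method of Beck~\cite{Bec91} and Alon~\cite{Alo91}, which was brought to sampling in~\cite{JPV21,HWY22}. That method stops assigning the variables of a clause that has become too likely to be violated. We instead postpone a variable when its own \emph{load}, the total violation probability of its clauses, is too large. Every assignment then moves the nearby loads by a small amount, so sums of loads over a neighborhood are strongly concentrated. We do not show that one such pass shatters the formula. We show that, away from very rare sites, it leaves variables with at most $k^5$ remaining neighbors and load at most $2k^{-48}$. This is enough slack for a second pass to shatter the formula.

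A further obstacle is that an exact conditional marginal can depend on arbitrarily distant earlier values. Moreover, the values that one step inspects are correlated with the costs of the steps that produced them. We group the variables into a bounded number of rounds, and let each step choose what it may inspect using only the state at the start of its round. These choices are conditionally independent, so the steps can be replayed backwards in the manner of Nguyen and Onak~\cite{NO08}.

Two subroutines rest on the 2-tree expansion. The expansion, its randomized evaluation, and exact sampling by insertion and deletion of constraints are due to~\cite{LWYZZ26}. Asymmetric versions of the first two, and a pairing of the terms of the expansion, appear in~\cite{JMP26}. We need an exact sampler under an asymmetric condition, and an estimator whose recursion tree can be drawn in advance. We prove these variants in the appendices.

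\section{Preliminaries}

\subsection*{Notation}

A \emph{$(k,d,p)$-formula} $\Phi=(V,\mcC)$ has $n$ Boolean variables and a set of constraints given by truth tables. Each constraint involves between $1$ and $k$ variables and is violated by a uniform assignment with probability in $(0,p]$. Each variable occurs in at most $d$ constraints. Thus a $(k,d)$-formula is a $(k,d,2^{-k})$-formula. Throughout, $k$ is sufficiently large, $\mcC\ne\emptyset$, and
\begin{equation}\label{e:cond}
pd^2\le k^{-50}.
\end{equation}
As $p\ge2^{-k}$, we have $kd\le\Delta:=2^k$. Constants, including those in $O_k(\cdot)$ and $\poly(\cdot)$, may depend on $k$ only.

Let $G$ be the graph on $V$ in which two variables are adjacent if they share a constraint, and let $\dist$ be its metric. The closed neighborhood $N[v]$ has at most $kd$ elements, so a ball of radius $r$ has at most $\Delta^r$.

For a partial assignment $\sigma$, let $p_\sigma(C)$ be the probability that a uniform completion of $\sigma$ violates $C$. The \emph{load} of a variable $v$ is
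\[
\ell_\sigma(v):=\sum_{C\ni v}p_\sigma(C).
\]
For an unassigned variable $v$,
\begin{equation}\label{e:avg}
p_{\sigma,v\leftarrow0}(C)+p_{\sigma,v\leftarrow1}(C)=2p_\sigma(C),
\end{equation}
so assigning a variable at most doubles $p_\sigma(C)$. The reduced formula $\Phi^\sigma$ is obtained by substituting $\sigma$ and dropping the constraints with $p_\sigma(C)=0$. We call $\sigma$ \emph{feasible} if it extends to a solution. In that case $\mu^\sigma$ denotes $\mu$ conditioned on $\sigma$, and $\mu_v^\sigma$ its marginal at $v$.

\subsection{The random local access model}

We use a RAM whose words hold the names of variables and constraints. A \emph{probe} lists the constraints of a variable, or the variables and truth table of a constraint. The public tape $\mathbf R$ consists of independent streams of fair bits, a constant number for each variable.

\begin{definition}[Exact random local access]
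An \emph{exact random local access algorithm} is a deterministic algorithm $\mcA$ that receives $v\in V$, probes $\Phi$, reads $\mathbf R$, and almost surely returns a bit $\mcA(\Phi,\mathbf R,v)$, such that $(\mcA(\Phi,\mathbf R,v))_{v\in V}$ has law $\mu$.
\end{definition}

There is no preprocessing, and nothing is kept between queries. In particular, the order of the queries is irrelevant.

\subsection{Light running times}

A nonnegative random variable $X$ is \emph{light} if $\PP[X>t]\le K\exp(-t^a)$ for all $t\ge0$, where $K,a>0$ depend only on $k$. Light variables have mean $O_k(1)$, and a polynomial in boundedly many light variables is light. Our procedures move through $\Phi$ by probes, so in $t$ steps they stay within distance $t$ of the variable at which they were called.

\begin{lemma}\label{l:compose}
Suppose that $\mathcal O(w)$ is computed from $\Phi$ and $\mathbf R$ in light time, uniformly in $w\in V$. Suppose that a procedure takes light time when each call to $\mathcal O$ counts as one step. Then its total time is light. No independence is needed.
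\end{lemma}
\begin{proof}
Let $K,a$ be the constants for $\mathcal O$. If the total time exceeds $t+t^{1+2/a}$, then either the procedure takes more than $t$ steps, or $\mathcal O(w)$ takes more than $t^{2/a}$ steps for some $w$ within distance $t$ of the starting variable. The second event has probability at most $\Delta^tKe^{-t^2}$.
\end{proof}

\begin{lemma}\label{l:queue}
A queue starts with one item. Processing an item removes it, costs $M\ge1$, and adds $O$ new items. Suppose that $a,b>0$ and that $\EE[e^{aM+bO}\mid\text{past}]\le e^b$ at every step. Then the total cost $X$ of emptying the queue satisfies $\EE e^{aX}\le e^b$.
\end{lemma}
\begin{proof}
The process $\exp(a\cdot\text{cost so far}+b\cdot\text{queue length})$ is a supermartingale that starts at $e^b$. Apply Fatou's lemma.
\end{proof}

\subsection{Safe partial assignments}

\begin{definition}\label{d:adm}
Let $\Psi$ be a formula whose constraints have at most $k$ variables. Let $H$ be a graph on its constraints, with closed neighborhoods of size at most $\Delta$, in which constraints that share a variable are adjacent. Write $\Gamma(C)$ for the ball of radius $2$ about $C$ in $H$. For positive rationals $h_C$ of bit length $O_k(1)$, the triple $(\Psi,H,h)$ is \emph{admissible} if, for every $C$,
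\[
\PP[C\text{ is violated}]\le h_C/2\qquad\text{and}\qquad\sum_{D\in\Gamma(C)}h_D\le1/20,
\]
where the probability is over a uniform assignment.

A partial assignment $\sigma$ is \emph{safe} if $(\Phi^\sigma,H_\sigma,4p_\sigma)$ is admissible. Here $H_\sigma$ joins two constraints of $\Phi^\sigma$ when they share an unassigned variable.
\end{definition}

The weights $4p_\sigma$ leave a factor of two to spare. By~\eqref{e:avg}, the \emph{same} graph and weights remain admissible after we assign one more variable in each constraint.

If $C$ has an unassigned variable, then every constraint in $\Gamma(C)$ contains an unassigned $w\in N[z]$ for some variable $z$ of $C$. Hence $\sigma$ is safe whenever no fully assigned constraint is violated and
\begin{equation}\label{e:safe}
\sum_{w\in N[z]\text{ unassigned}}\ell_\sigma(w)\le\frac1{80k}\qquad\text{for all }z\in V.
\end{equation}

\section{A random local access algorithm for $k$-\textsf{SAT} solutions}

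We first describe a global process that assigns most of the variables. Set
\[
B=k^5,\qquad\theta=k^{-53},\qquad\tau=k^{-7}.
\]
The process keeps a partial assignment $\sigma$ and a set $F$ of \emph{postponed} variables. The \emph{score} of $z\in V$ is
\[
s(z):=\sum_{w\in N[z]}\bigl(\ell_\sigma(w)+\theta\,\one[w\in F]\bigr).
\]
Initially $s(z)\le kd^2p\le B\theta/k$, by~\eqref{e:cond}.

\begin{algorithm}[ht]
\caption{The two passes, for a given order of $V$}\label{a:pass}
\begin{algorithmic}[1]
\State $\sigma\gets\emptyset$, $F\gets\emptyset$
\For{$v\in V$ in order}\Comment{Pass 1}
\If{$s(z)<B\theta$ for all $z$ with $\dist(v,z)\le2$}
\State if $\ell_\sigma(v)>\theta$, add $v$ to $F$; otherwise draw $\sigma(v)\sim\mu_v^\sigma$
\EndIf
\EndFor
\State $A\gets\{z:s(z)\ge B\theta\}$, $U_1\gets\{\text{unassigned variables}\}$
\For{$v\in U_1$ in order}\Comment{Pass 2}
\If{$\dist(v,A)\ge6$ and $\ell_\sigma(w)\le\tau$ for all $w\in N[v]\cap U_1$}
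\State draw $\sigma(v)\sim\mu_v^\sigma$
\EndIf
\EndFor
\State $W\gets\{w\in U_1:\ell_\sigma(w)>\tau\}$, $U_2\gets\{\text{unassigned variables}\}$
\end{algorithmic}
\end{algorithm}

We call the elements of $A$ \emph{alarms} and those of $W$ \emph{heavy}. For $v\in U_2$, let $K_v$ be the vertex set of its component in $G[U_2]$; otherwise put $K_v=\emptyset$. A query is answered as follows.

\begin{algorithm}[ht]
\caption{The query algorithm $\mcA$, on input $v$}\label{a:query}
\begin{algorithmic}[1]
\State Replay Algorithm~\ref{a:pass} locally at $v$. If $v$ is assigned, return $\sigma(v)$.
\State Find $K_v$, and the part $\Psi$ of $\Phi^\sigma$ on $K_v$, by a search that uses further local replays.
\State List $\Psi$ in order of index. Run $\US(\Psi)$ on a stream reserved for this purpose at the least variable of $K_v$. Return the value it gives to $v$.
\end{algorithmic}
\end{algorithm}

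The analysis has four parts. The first two supply the sampling subroutines and are proved in Appendices~\ref{s:margin} and~\ref{s:uniform}.

\begin{theorem}\label{t:margin}
There is a constant $\eps=\eps(k)>0$ such that the following holds for every safe $\sigma$ and every unassigned $v$.
\begin{enumerate}
\item $\sigma$ is feasible, and $\mu_v^\sigma(b)\le(1+4\ell_\sigma(v))/2$ for $b\in\{0,1\}$.
\item Given query access to $\sigma$, one can draw a random \emph{scheme} for $v$. It has a size $M_v\ge1$ with $\EE e^{3\eps M_v}\le2$, and a support $\Lambda_v\ni v$ that is connected in $G$, with $|\Lambda_v|\le M_v$.
\item Let $\alpha$ assign a set $I\not\ni v$ of unassigned variables, where no constraint contains two variables of $I\cup\{v\}$. The scheme can be \emph{run} on $\alpha$, reading $\alpha$ only on $\Lambda_v$. Over the randomness of the scheme and of the run, the output has law $\mu_v^{\sigma\cup\alpha}$.
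\end{enumerate}
Drawing and running the scheme take $\poly(M_v)$ operations, each an ordinary step or a toss of a coin whose bias is a known rational of $\poly(M_v)$ bits.
\end{theorem}

\begin{theorem}\label{t:uniform}
There is an algorithm $\US$ that, given an admissible triple $(\Psi,H,h)$ with $m\ge1$ variables and constraints in total, returns an exactly uniform solution of $\Psi$ in expected time $O_k(m)$.
\end{theorem}

The other two parts are proved in Sections~\ref{s:shatter} and~\ref{s:replay}.

\begin{theorem}\label{t:shatter}
For every order of $V$, the assignment $\sigma$ is safe throughout Algorithm~\ref{a:pass}. Moreover $|K_v|$ is light, uniformly in $v$ and in the order.
\end{theorem}

\begin{theorem}\label{t:replay}
A random order of $V$, and a run of Algorithm~\ref{a:pass} in that order, can be defined as functions of $\Phi$ and $\mathbf R$ so that the following holds. For every $v$, one can compute in light time whether $v$ is eventually assigned and, if so, its value.
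\end{theorem}

\section{Proof of Theorem~\ref{t:shatter}}\label{s:shatter}

Fix the order of $V$. We begin with the properties that hold in every run.

\begin{lemma}\label{l:inv}
Algorithm~\ref{a:pass} satisfies the following.
\begin{enumerate}
\item During Pass 1, $s(z)\le2B\theta$ and $|F\cap N[z]|\le B$ for all $z$. Every variable of $U_1\setminus F$ is within distance $2$ of $A$.
\item $W\subseteq F\setminus A$. Every $u\in U_2$ with $\dist(u,A)\ge6$ lies in $F$ and has a heavy variable in $N[u]$.
\item $\sigma$ is always safe. Each draw takes each value with conditional probability at most $(1+4\tau)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Pass 1, visiting $v$ changes $s(z)$ only if $\dist(v,z)\le2$. So a score that reaches $B\theta$ stays fixed for the rest of the pass. Postponing $v$ raises a score by at most $\theta$. Assigning $v$ raises it by at most $k\ell_\sigma(v)\le k\theta$, by~\eqref{e:avg}. Hence $s(z)\le(B+k)\theta\le2B\theta$. A variable of $N[z]$ is postponed only while $\theta|F\cap N[z]|\le s(z)<B\theta$. A variable that is neither assigned nor postponed was blocked by a score of at least $B\theta$ within distance $2$, and that score belongs to an alarm. This proves the first item.

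Pass 2 starts with all loads at most $2B\theta<\tau$. Once the load of $w\in U_1$ exceeds $\tau$, no variable of $N[w]$ is assigned again. That load therefore stays fixed, and it is at most $2\tau$. A heavy $w$ has had a variable of $N[w]$ assigned in Pass 2, so $\dist(w,A)\ge5$ and $w\in F\setminus A$. A variable $u\in U_2$ with $\dist(u,A)\ge6$ lies in $F$ by the first item, and it can only have been blocked by a heavy variable. This proves the second item.

For the third, we check~\eqref{e:safe}. In Pass 1 the sum is at most $2B\theta$. In Pass 2, if $\dist(z,A)\le3$, then nothing within distance $2$ of $z$ is assigned and the sum does not change. If $\dist(z,A)\ge4$, then $N[z]\cap U_1\subseteq F$, and the sum is at most $2B\tau\le1/(80k)$. By induction on the steps, $\sigma$ is feasible and safe: the empty assignment is safe, safety implies feasibility by Theorem~\ref{t:margin}, and a draw from $\mu_v^\sigma$ preserves feasibility. Every drawn variable has load at most $\tau$, so Theorem~\ref{t:margin} also gives the bound on the draws.
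\end{proof}

To absorb the small bias of the draws, put $\rho=1+1/k$. Let $u_\sigma(C)$ be the number of unassigned variables of $C$, and define
\[
\tilde p(C):=\rho^{u_\sigma(C)}p_\sigma(C),\qquad\tilde\ell(w):=\sum_{C\ni w}\tilde p(C).
\]
Then $\ell_\sigma\le\tilde\ell\le e\,\ell_\sigma$. Suppose that $v$ is about to be drawn, and let $y=\sum_{C\ni v}a_C\tilde p(C)$ with $a_C\ge0$. By~\eqref{e:avg} and Lemma~\ref{l:inv}, the value $y'$ of this sum after the draw satisfies
\begin{equation}\label{e:step}
0\le y'\le2y,\qquad\EE y'\le(1+4\tau)y/\rho\le y.
\end{equation}

\begin{lemma}\label{l:alarm}
If the elements of $X\subseteq V$ are at pairwise distance at least $3$, then $\PP[X\subseteq A]\le\exp(-k^3|X|/48)$.
\end{lemma}
\begin{proof}
The sets $N[z]$, $z\in X$, are disjoint. During Pass 1, consider
\[
Y:=\sum_{z\in X}\sum_{w\in N[z]}\Bigl((1+\one[w\text{ is not yet visited}])\,\tilde\ell(w)+\theta\,\one[w\in F]\Bigr).
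\]
Initially $Y\le2e|X|B\theta/k\le|X|B\theta/2$. If $X\subseteq A$, then at the end of the pass $Y\ge\sum_{z\in X}s(z)\ge|X|B\theta$. We show that $e^{\lambda Y}$ is a supermartingale for $\lambda=1/(24k^2\theta)$. The lemma then follows from Markov's inequality, because $\lambda B\theta/2=k^3/48$.

Marking $v$ as visited does not increase $Y$. This remains true if $v$ is also postponed: when $v$ occurs in the sum, we lose $\tilde\ell(v)>\theta$ and gain $\theta$. Suppose that $v$ is then drawn. The part of $Y$ that changes is $y=\sum_{C\ni v}a_C\tilde p(C)$, with $0\le a_C\le2k$. Since $\ell_\sigma(v)\le\theta$, we have $y\le2ek\theta$, and so $\lambda y'\le1/(2k)$. Using~\eqref{e:step} and $e^x\le1+x(1+x)$ for $0\le x\le1$,
\[
\EE e^{\lambda y'}\le1+\lambda y\,\frac{(1+4\tau)(1+1/(2k))}{\rho}\le1+\lambda y\le e^{\lambda y}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:heavy}
Condition on Pass 1. If the elements of $X\subseteq F$ are at pairwise distance at least $3$ in $G[F]$, then $\PP[X\subseteq W]\le k^{-40|X|}$.
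\end{lemma}
\begin{proof}
A variable drawn in Pass 2 lies in $F$, so it belongs to $N[w]$ for at most one $w\in X$. By~\eqref{e:step}, $\prod_{w\in X}\tilde\ell(w)$ is a supermartingale during Pass 2. It starts at no more than $(2eB\theta)^{|X|}$, and it ends at no less than $\tau^{|X|}$ if $X\subseteq W$. Finally, $2eB\theta/\tau\le k^{-40}$.
\end{proof}

These two bounds concern different graphs, and $G[F]$ is correlated with the alarms. We combine them by finding, in any large component, a tree with few branch points.

\begin{proof}[Proof of Theorem~\ref{t:shatter}]
Safety is part of Lemma~\ref{l:inv}. Define a graph $J$ on the disjoint union $A\cup W$. Two heavy variables are adjacent if their distance in $G[F]$ is at most $3$. An alarm is adjacent to every other vertex of $J$ within distance $11$ in $G$.

Give each $u\in U_2$ an \emph{anchor}: an alarm within distance $5$ if there is one, and otherwise a heavy variable in $N[u]$. By Lemma~\ref{l:inv}, anchors exist, and adjacent variables of $U_2$ have equal or $J$-adjacent anchors. So $K_v$ lies within distance $5$ of a single component of $J$. It suffices to prove that, for each $x\in V$ and integer $m\ge1$,
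\begin{equation}\label{e:tail}
\PP\bigl[x\text{ lies in a component of }J\text{ with more than }(1+mk)\Delta^{11k}\text{ vertices}\bigr]\le2e^{-m}.
\end{equation}
Indeed, a union bound over the possible anchors of $v$ then gives $\PP[|K_v|>(1+mk)\Delta^{11k+5}]\le2\Delta^5e^{-m}$.

Suppose that the event in~\eqref{e:tail} occurs. Start with $Q=\{x\}$ and repeat the following $m$ times: choose a vertex at $J$-distance exactly $k$ from $Q$, and add to $Q$ a shortest path leading to it. Such a vertex exists because the component is too large to lie within distance $k-1$ of $Q$. We obtain a tree rooted at $x$ with $t=mk$ edges.

Remove $x$ and the first new vertex of each path, and call the remaining set $Q'$. Shortest paths are induced, and the vertices that a path contributes to $Q'$ have no neighbors among earlier paths. So $J[Q']$ is a disjoint union of paths on $m(k-1)$ vertices. Hence every subset of $Q'$ contains a $J$-independent set of at least half its size.

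\emph{Case 1: at least $3m$ non-root vertices are alarms.} At least $2m$ of them lie in $Q'$, so some $m$ of them are at pairwise distance more than $11$ in $G$. There are at most $4^t$ rooted plane trees with $t$ edges, $\Delta^{11t}$ ways to place the vertices, and $2^t$ ways to select these $m$ vertices. By Lemma~\ref{l:alarm}, this case has probability at most
\[
(8\cdot2^{11k})^{mk}\exp(-mk^3/48)\le e^{-m}.
\]

\emph{Case 2: fewer than $3m$ non-root vertices are alarms.} Call a tree edge \emph{long} if it has an end in $A$. Apart from the $m$ first edges of the paths, each non-root alarm lies on at most two edges. So at most $7m$ edges are long. The set $Q'$ contains at least $m(k-4)$ heavy variables. At least $m(k-4)/2\ge0.45t$ of them are at pairwise distance more than $3$ in $G[F]$.

Now condition on Pass 1. Choose the plane tree, its long edges, and the selected vertices, in at most $16^t$ ways. Place the vertices outwards from $x$. A long edge allows at most $\Delta^{11}$ choices. Any other edge allows at most $B^3$ choices, since closed neighborhoods in $G[F]$ have at most $B$ elements. As $\Delta^{77m}=2^{77t}$, Lemma~\ref{l:heavy} bounds the conditional probability of this case by
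\[
16^t\,2^{77t}\,k^{15t}\,k^{-18t}=(2^{81}k^{-3})^t\le e^{-m}.
\]
Together the two cases prove~\eqref{e:tail}.
\end{proof}

\section{Proof of Theorem~\ref{t:replay}}\label{s:replay}

Take $\eps$ from Theorem~\ref{t:margin}. Fix an integer $L\ge4$ with $2e^{-\eps L}\le\eps/2$, and then $a\in(0,\eps]$ with $e^{aL}\le1+\eps/2$. Both depend only on $k$.

\subsection{The order and the rounds}

Let $q$ be the least power of two with $q\ge2e\Delta^L$. Give each variable an independent uniform label in $\{1,\dots,q\}$. Join two variables if they have the same label and are within distance $L$. In a graph of maximum degree $D$, a vertex lies in at most $(eD)^{j-1}$ connected sets of size $j$~\cite{BCKL13}. So the component of a given variable has at least $j$ vertices with probability at most $(e\Delta^L/q)^{j-1}\le2^{1-j}$.

Color each component properly with $\Delta^L$ colors, greedily in order of index. The \emph{class} of a variable is the pair formed by its label and its color. There are $O_k(1)$ classes, two variables of one class are more than $L$ apart, and the class of a variable is computable in light time. We order $V$ by class, and by index within each class.

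A \emph{round} is the part of one pass that visits one class. The \emph{status} of a variable records whether it is in $F$ and, if it is assigned, its value and the pass that assigned it. Whether a visited variable $v$ is drawn, postponed or left alone depends only on the current statuses within distance $4$ of $v$ and, in Pass 2, on the outcome of Pass 1 within distance $7$. Since $L\ge4$, this decision is already determined at the start of the round.

Let $\sigma$ be the assignment at the start of a round, and let $I$ be the set of variables to be drawn in that round. The assignment $\sigma$ is safe, and no constraint contains two variables of $I$. Each $v\in I$ draws a scheme from $\sigma$. It then runs the scheme on the values $\alpha$ of the earlier variables of $I$. For these two tasks it uses two streams reserved for $v$ and the current pass. By Theorem~\ref{t:margin}, the value of $v$ has conditional law $\mu_v^{\sigma\cup\alpha}$ given the order and all earlier values. We have thus defined a run of Algorithm~\ref{a:pass} as a function of the tape.

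\subsection{Replaying one round}

\begin{lemma}\label{l:round}
Given an oracle for the classes and for the statuses at the start of a round, the status of any variable at the end of that round can be computed in light time, counting each oracle call as one step.
\end{lemma}
\begin{proof}
Condition on the labels and on all streams of earlier rounds. This fixes $\sigma$ and $I$, and the schemes of the variables in $I$ are independent. A bounded number of oracle calls decides whether a variable lies in $I$, and gives its new status if it does not.

Let $v\in I$, and start a queue with $v$. To process $u$, draw its scheme and enqueue every earlier variable of $I\cap\Lambda_u$ that has not been enqueued before. Charge $M_u$ for this step. The set $\Lambda_u$ is connected and contains $u$, so it contains another variable of $I$ only if $M_u>L$. The number $O_u$ of new items is therefore at most $M_u\one[M_u>L]$. The scheme of $u$ is independent of those drawn before it. Hence, conditionally on the past,
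\[
\EE e^{aM_u+\eps O_u}\le e^{aL}+\EE\bigl[e^{2\eps M_u}\one[M_u>L]\bigr]\le e^{aL}+2e^{-\eps L}\le1+\eps\le e^\eps.
\]
By Lemma~\ref{l:queue}, the total charge $X$ satisfies $\EE e^{aX}\le e^\eps$.

Now run the discovered schemes in order of index. Each finds all the values it needs among those already computed, so we recover the value of $v$ in the global run. The whole computation uses $\poly(X)$ operations. A coin of rational bias is tossed by comparing fresh bits with its binary expansion, and this needs more than $j$ bits with conditional probability at most $2^{-j}$. So the running time is light.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:replay}]
The initial statuses are trivial, and classes are computable in light time. Apply Lemmas~\ref{l:round} and~\ref{l:compose} once for each of the $O_k(1)$ rounds.
\end{proof}

\section{Proof of the main theorem}

\begin{theorem}\label{t:formal}
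There is an absolute constant $k_0$ such that, for each $k\ge k_0$, the following holds for $(k,d,p)$-formulas with $pd^2\le k^{-50}$, and in particular for $(k,d)$-formulas with $d\le2^{k/2}/k^{25}$.
\begin{enumerate}
\item Algorithm~\ref{a:query} is an exact random local access algorithm.
\item Every query has expected running time $O_k(1)$.
\item There is $b=b(k)$ such that, for every $c>0$ and all sufficiently large $n$, with probability at least $1-n^{-c}$ none of the $n$ possible queries makes more than $\log^bn$ probes to $\Phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the run of Algorithm~\ref{a:pass} given by Theorem~\ref{t:replay}, and condition on the order. Each draw assigns a variable, chosen according to the history, from its conditional marginal. So for every full assignment $x$, the process $\mu^\sigma(x)$ is a martingale, and the final $\sigma$ satisfies $\EE\mu^\sigma(x)=\mu(x)$.

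The law $\mu^\sigma$ is a product over the components of $G[U_2]$. Since $\sigma$ is safe, the formula $\Psi$ on each component is admissible, with the graph and weights inherited from $\Phi^\sigma$. All queries in one component run $\US$ on the same input and the same stream. Different components use different streams, none of which was used by the two passes. By Theorem~\ref{t:uniform}, the answers have law $\mu^\sigma$ conditionally on $\sigma$, and hence law $\mu$.

The first two lines of Algorithm~\ref{a:query} take $\poly(|K_v|+1)$ steps if each replay counts as one. By Theorems~\ref{t:shatter} and~\ref{t:replay} and Lemma~\ref{l:compose}, their total time is light. Conditionally on $\sigma$, the last line takes expected time $\poly(|K_v|)$. This proves the second item.

The last line makes no probes, so the number of probes is light, say with constants $K,a$. Take $b=2/a$. A union bound over the queries bounds the failure probability in the third item by $nK\exp(-\log^2n)$.
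\end{proof}

By Markov's inequality, for any $t(n)\to\infty$ a given query finishes within time $t(n)$ with probability $1-o(1)$. So Theorem~\ref{t:formal} also gives $(t(n),\delta(n))$-random local access in the sense of~\cite{DM25}, for every $\delta(n)>0$.

\section{Concluding remarks}

Theorem~\ref{t:formal} is not specific to clauses. For example, encode $q=2^j$ colors by $j$ bits. If $rj\ge k_0$, we obtain exact random local access to the proper $q$-colorings of $r$-uniform hypergraphs of maximum degree at most $q^{(r-1)/2}/(rj)^{25}$.

Three gaps remain. First, our degree bound is a polynomial factor in $k$ below that of the global sampler in~\cite{LWYZZ26}. We have not optimized the power $25$ or the constant $k_0$. Second, the constant in the running time is very large, because the rounds are replayed recursively; we do not obtain polynomial dependence on $d$. Third, the high-probability polylogarithmic bound is for probes to $\Phi$. For the running time of $\US$ we only bound the expectation.

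\appendix

\section{The 2-tree expansion and its evaluation}\label{s:exp}

Fix an admissible triple $(\Psi,H,h)$. In this appendix, distances between constraints are taken in $H$, and $\Gamma(T)=\bigcup_{D\in T}\Gamma(D)$. For a set $S$ of constraints, let $\one_S$ be the indicator that an assignment satisfies all of them. Let $Z(S)$ be its mean under the uniform measure. For $C\notin S$, write $S+C$ for $S\cup\{C\}$, and put
\[
r(S,C):=1-Z(S+C)/Z(S).
\]
Lemma~\ref{l:est} will show that the denominator is positive.

\subsection{The expansion}

We present the expansion of~\cite{LWYZZ26} as a binary tree. A node is a pair $(T,P)$ of sets of constraints. It carries the function
\[
g_{T,P}=\one[\text{all constraints in $T$ are violated}]\cdot\one_P.
\]
A node with \emph{pivot} $D\in P$ has $0$-child $(T,P-D)$ and $1$-child $(T+D,P-D)$. Thus
\begin{equation}\label{e:node}
g_{0\text{-child}}=g_{\text{node}}+g_{1\text{-child}}.
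\end{equation}
The root is $*=(\emptyset,S+C)$, with pivot $C$. Its $0$-child $(\emptyset,S)$ is a leaf. At every other node, the pivot is the least $D\in P$ at distance exactly $2$ from $T$. If there is none, the node is a leaf.

A leaf is determined by its set $T$, because each pivot is either put into $T$ or discarded for good. We call these sets the \emph{terms} of $(S,C)$, and write $g_T$ for the function at the leaf. A nonempty term contains $C$, is independent in $H$, and is connected in the square $H^2$. Whether a given set $T$ is a term can be tested in time $\poly(|T|)$, by following the pivots.

At a leaf $(T,P)$ with $T\ne\emptyset$, all earlier pivots lie in $\Gamma(T)$, and no constraint of $P$ is at distance $2$ from $T$. Let $V_T$ be the set of variables of the constraints within distance $1$ of $T$. Then
\begin{equation}\label{e:split}
g_T=f_T\cdot\one_{S\setminus\Gamma(T)},
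\end{equation}
where the indicator $f_T$ requires $T$ to be violated and $P\cap\Gamma(T)$ to be satisfied. It depends only on $V_T$, and no variable of $V_T$ occurs in $S\setminus\Gamma(T)$.

Define \emph{masses} $a_T=\EE g_T/Z(S)$ and $a_*=1-r(S,C)$, so that $a_\emptyset=1$. Iterating~\eqref{e:node} gives
\begin{equation}\label{e:exp}
a_*=\sum_T(-1)^{|T|}a_T.
\end{equation}
For a nonempty term $T$, list $S\cap\Gamma(T)$ as $D_1,\dots,D_j$, and put $S_i=(S\setminus\Gamma(T))\cup\{D_1,\dots,D_{i-1}\}$. Then $|S_i|<|S|$ for $i\le j$, and by~\eqref{e:split},
\begin{equation}\label{e:tele}
a_T=\EE f_T\cdot\prod_{i=1}^j\frac1{1-r(S_i,D_i)}.
\end{equation}

\subsection{Plans}

A \emph{plan} rooted at $C$ is the following random object. It depends only on $H$ and $h$.
\begin{enumerate}
\item Declare $C$ open, and declare each other constraint $D$ open independently with probability $h_D$. Let $T$ be the open component of $C$ in $H^2$.
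\item For each $D\in\Gamma(T)$, independently draw $N_D$ with $\PP[N_D=i]=(1-\gamma_D)\gamma_D^i$ for $i\ge0$, where $\gamma_D=2h_D/(1+h_D)$. Attach $N_D$ independent plans rooted at $D$.
\end{enumerate}
A given $H^2$-connected set $T\ni C$ arises in the first step with probability
\[
\pi_C(T)=\prod_{D\in T-C}h_D\prod_{D\in\Gamma(T)\setminus T}(1-h_D).
\]
The \emph{size} of a plan is the sum of $|T|$ over the plan and all its descendants.

\begin{lemma}\label{l:size}
We have $\EE(3/2)^{\mathrm{size}}\le2$, and the top set $T$ satisfies $\EE|T|\le20/19$.
\end{lemma}
\begin{proof}
Generate the elements of all the sets $T$ with one queue, at unit cost each. To process an element $D$, look at each $D'\in\Gamma(D)$ not yet looked at in the same plan, and reveal $N_{D'}$ and whether $D'$ is open. Enqueue the newly found open constraints and the roots of the new plans. We have $\EE2^{N_{D'}}=(1-h_{D'})/(1-3h_{D'})\le1+3h_{D'}$. So the number $O$ of new items satisfies
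\[
\EE[2^O\mid\text{past}]\le\prod_{D'\in\Gamma(D)}(1+h_{D'})(1+3h_{D'})\le e^{1/5}<4/3.
\]
Apply Lemma~\ref{l:queue} with $e^a=3/2$ and $e^b=2$. For the second claim, each element of $T$ finds at most $1/20$ new open constraints in expectation.
\end{proof}

We \emph{evaluate} a plan rooted at $C$, for a set $S\not\ni C$, as follows. Return $\xi=0$ if $T$ is not a term of $(S,C)$, or if some constraint of $T$ cannot be violated. Otherwise the constraints of $T$ have disjoint sets of variables, and we draw $y$ uniformly among the assignments to $V_T$ that violate all of them. For each $i\le j$, evaluate the plans attached to $D_i$ for the set $S_i$, obtaining $\xi_{i,1},\dots,\xi_{i,N_{D_i}}$. Return
\[
\xi=(-1)^{|T|-1}\,\frac{f_T(y)\prod_{D\in T}\PP[D\text{ is violated}]}{h_C\,\pi_C(T)}\;\prod_{i=1}^j\left(\frac1{1-h_{D_i}}\prod_{t=1}^{N_{D_i}}\frac{1+\xi_{i,t}}2\right).
\]
The number of operations is polynomial in the size of the plan. Only constraints in the sets $\Gamma(T)$ of the plan and its descendants are inspected.

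\begin{lemma}\label{l:est}
For all $S\not\ni C$ we have $Z(S)>0$, $|\xi|\le1$ and $\EE\xi=r(S,C)/h_C$. For each nonempty term $T$,
\begin{equation}\label{e:mass}
\EE\bigl[|\xi|\,\one[\text{the top set is }T]\bigr]=a_T/h_C.
\end{equation}
In particular, $0\le r(S,C)\le h_C$ and $a_T\le h_C\pi_C(T)$.
\end{lemma}
\begin{proof}
Induct on $|S|$. The statement for smaller sets gives $Z(S)\ge\prod_{D\in S}(1-h_D)>0$ and $|\xi_{i,t}|\le1$. By admissibility,
\[
|\xi|\le2^{-|T|}\prod_{D\in\Gamma(T)}(1-h_D)^{-2}\le\bigl(2\cdot0.95^2\bigr)^{-|T|}\le1.
\]
Fix $T$ and $i$, and abbreviate $h=h_{D_i}$, $\gamma=\gamma_{D_i}$ and $r=r(S_i,D_i)$. By induction,
\[
\EE\prod_{t=1}^{N_{D_i}}\frac{1+\xi_{i,t}}2=\frac{1-\gamma}{1-\gamma(1+r/h)/2}=\frac{1-h}{1-r}.
\]
Given $T$, these products are independent of each other and of $y$. Also $f_T(y)\prod_{D\in T}\PP[D\text{ is violated}]$ has mean $\EE f_T$. So~\eqref{e:tele} gives~\eqref{e:mass}. Summing with signs and using~\eqref{e:exp} gives $\EE\xi=r(S,C)/h_C$.
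\end{proof}

\section{Proof of Theorem~\ref{t:margin}}\label{s:margin}

Let $\sigma$ be safe, and use $H=H_\sigma$ and $h=4p_\sigma$. Feasibility follows from Lemma~\ref{l:est}. Let $C_1,\dots,C_j$ be the constraints of $\Phi^\sigma$ that contain $v$. They are pairwise adjacent, so $\sum_ih_{C_i}=4\ell_\sigma(v)\le1/20$. Let $E_i$ consist of all constraints of $\Phi^\sigma$ other than $C_i,\dots,C_j$.

For $\alpha$ as in the theorem and $b\in\{0,1\}$, substitute $\alpha$ and $v=b$ into $\Phi^\sigma$, keeping all its constraints. The resulting formula is admissible with the same $H$ and $h$. Write $Z_b$ and $r_b$ for its quantities. Since $Z_b(E_1)$ does not depend on $b$,
\begin{equation}\label{e:marg}
\mu_v^{\sigma\cup\alpha}(b)\ \propto\ \prod_{i=1}^j\bigl(1-r_b(E_i,C_i)\bigr).
\end{equation}
By Lemma~\ref{l:est}, the product lies in $[1-4\ell_\sigma(v),1]$. Taking $\alpha$ empty, we get $\mu_v^\sigma(b)\le1/(2-4\ell_\sigma(v))\le(1+4\ell_\sigma(v))/2$.

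An \emph{attempt} consists of a fair coin and independent plans rooted at $C_1,\dots,C_j$. The scheme for $v$ is a sequence of independent attempts, up to and including the first whose coin shows heads. Its support $\Lambda_v$ consists of $v$ and all variables, in $\Phi$, of the constraints in the sets $\Gamma(T)$ that occur in these plans and their descendants. Each $\Gamma(T)$ is connected in $H$ and contains the roots of the plans attached to it. So $\Lambda_v$ is connected in $G$.

Let $M_v$ be the number of attempts plus $k\Delta^2$ times the total size of the plans. Then $|\Lambda_v|\le M_v$. The number of attempts is geometric with mean $2$, and each has at most $d$ plans. By Lemma~\ref{l:size}, $\EE e^{3\eps M_v}\le2$ for some $\eps=\eps(k)>0$.

To run an attempt on $\alpha$, draw a uniform bit $b$. In the formula with $\alpha$ and $v=b$ substituted, evaluate the $i$th plan for $E_i$, obtaining $\xi_i$. Put
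\[
w=\prod_{i=1}^j\frac{1-h_{C_i}\xi_i}{1+h_{C_i}}\in[0.9,1].
\]
Accept $b$ if the coin of the attempt shows heads. If it shows tails, accept with probability $2w-1$. Output the first accepted bit; the last attempt of the scheme always accepts.

In an infinite sequence of independent attempts, each accepts a proposed $b$ with probability $\EE[w\mid b]$. By Lemma~\ref{l:est}, this is proportional to the product in~\eqref{e:marg}, with a factor that does not depend on $b$. So the first accepted bit has law $\mu_v^{\sigma\cup\alpha}$. The run reads $\alpha$ only on $\Lambda_v$ and uses $\poly(M_v)$ operations.\qed

\section{Proof of Theorem~\ref{t:uniform}}\label{s:uniform}

We adapt the insertion and deletion method of~\cite{LWYZZ26} to admissible triples. Let $\mu_S$ be the uniform law on the assignments that satisfy $S$. By induction on $|S|$, we construct procedures $\Ins(S,C)$, which turns a sample of $\mu_S$ into one of $\mu_{S+C}$, and $\Del(S,C)$, which does the reverse. Each will take expected time $O_k(1)$ on such a sample. Starting from a uniform assignment and inserting the constraints one by one then proves the theorem.

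The assignment $x$ and the set $S$ are stored as arrays and modified in place. Since the laws $\mu_S$ have full support on finite sets, a procedure with the stated properties terminates almost surely on every valid input and returns a valid output.

\subsection{Labels and partners}

The \emph{left labels} are the terms of even size, including $\emptyset$. The \emph{right labels} are $*$ and the terms of odd size. By~\eqref{e:exp} the two sides have the same total mass $m_0$. Put $\beta=a_*/m_0$. By Lemma~\ref{l:est}, $a_*\ge19/20$ and $m_0\le21/20$.

We can draw a label from either side with probability proportional to its mass. Evaluate a fresh plan rooted at $C$, obtaining $T$, $y$ and $\xi$, and toss a fair coin.
\begin{itemize}
\item On heads, output $\emptyset$ with probability $1/2$ if we want a left label. If we want a right label, output $*$ with probability $(1-h_C\xi)/2$.
\item On tails, if $|T|$ has the required parity, output $T$ with probability $h_C|\xi|/2$.
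\end{itemize}
Repeat until there is an output. By Lemma~\ref{l:est}, one repetition outputs each label of the required side with probability a quarter of its mass. So the expected time is $O_k(1)$. Given that a nonempty $T$ is output, the accompanying $y$ is uniform on $\{f_T=1\}$.

Fix an assignment $x$, and call a node of the expansion \emph{active} if its function equals $1$ at $x$. We pair the active left labels with the active right labels. From an active leaf, climb as long as the current node is a $0$-child with an active parent. If we reach the root, the leaf was $\emptyset$, and we pair it with $*$. Otherwise, move to the sibling and follow $0$-children down to a leaf, which is the \emph{partner}.

By~\eqref{e:node}, the sibling and all the nodes on the way down are active. Also by~\eqref{e:node}, a parent and its $1$-child are never both active. So the climb from the partner stops exactly at the sibling, and the rule is an involution. An active root is always paired with $\emptyset$. Any other partners differ in one constraint, and so lie on opposite sides. The partner of $T$ is found in time $\poly(|T|+1)$.

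\subsection{Insertion and deletion}

Let $\nu_T$ be the uniform law on $\{g_T=1\}$. For a nonempty term $T$ of positive mass, define two operations on $x$.
\begin{itemize}
\item $\Ent(T)$ calls $\Del(S_i,D_i)$ for $i=j,\dots,1$. It then overwrites $V_T$ with the assignment $y$ that was drawn together with $T$.
\item $\Ext(T)$ overwrites $V_T$ with fresh uniform bits. It then calls $\Ins(S_i,D_i)$ for $i=1,\dots,j$.
\end{itemize}
For $T=\emptyset$, both do nothing. By induction and~\eqref{e:split}, $\Ent(T)$ turns $\mu_S$ into $\nu_T$, and $\Ext(T)$ turns $\nu_T$ into $\mu_S$. The two procedures are the following loops.
\begin{itemize}
\item $\Ins(S,C)$: draw a left label $T$, apply $\Ent(T)$, and let $T'$ be the partner of $T$ at the current $x$. If $T'=*$, stop. Otherwise apply $\Ext(T')$ and repeat.
\item $\Del(S,C)$: draw a right label $T$. If $T=*$, stop. Otherwise apply $\Ent(T)$, let $T'$ be the partner of $T$ at the current $x$, apply $\Ext(T')$, and repeat.
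\end{itemize}

Suppose that an iteration of $\Ins$ starts with $x\sim\mu_S$. After $\Ent$, the pair $(T,x)$ is uniform among the pairs in which $T$ is an active left label. So $(T',x)$ is uniform among the pairs in which $T'$ is an active right label. With probability $\beta$ we stop, with $x\sim\mu_{S+C}$. Otherwise the next iteration starts with $x\sim\mu_S$. Hence $\Ins$ is correct.

For $\Del$, let $\Pi$ be the transition kernel of an iteration that does not stop. (If $\beta=1$, then $\mu_{S+C}=\mu_S$ and there is nothing to prove.) Take a uniform active right pair, pass to its partner, and apply $\Ext$. The result has law $\mu_S$. Since $*$ is paired with $\emptyset$, this says that $\mu_S=\beta\mu_{S+C}+(1-\beta)\mu_S\Pi$. Iterating,
\begin{equation}\label{e:del}
\mu_S=\beta\sum_{t\ge0}(1-\beta)^t\mu_{S+C}\Pi^t.
\end{equation}
The right side is the output law of $\Del$, which is therefore correct.

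\subsection{Running time}

Sum, over all iterations, the sub-probability laws of $x$ at the start of the iteration. In both procedures the result is $\mu_S/\beta$; for $\Del$ this is~\eqref{e:del}. So for each nonempty term $T$, exactly one of $\Ent(T)$ and $\Ext(T)$ is used. Its total input measure is $(a_T/a_*)\mu_S$ or $(a_T/a_*)\nu_T$, respectively. Expected time is linear in the input measure, so the recursive calls may be charged at their cost on uniform inputs.

The work outside recursive calls has expectation at most a constant $K=K(k)$. This follows from $1/\beta\le2$, the bound $a_T\le h_C\pi_C(T)$, and Lemma~\ref{l:size}. We claim that the expected time of either procedure is at most $K(1+2\Delta^2h_C)$. By induction, the recursive calls for a term $T$ cost at most
\[
\sum_{D\in\Gamma(T)}K(1+2\Delta^2h_D)\le1.1\,K\Delta^2|T|.
\]
The total is therefore at most
\[
K+\frac{h_C}{a_*}\sum_T\pi_C(T)\cdot1.1\,K\Delta^2|T|\le K+1.1\Bigl(\frac{20}{19}\Bigr)^2K\Delta^2h_C\le K(1+2\Delta^2h_C).
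\]
This completes the induction and the proof.\qed

\end{document}
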